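\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{A short proof of ultimate boundedness for self-triggered safety-embedded critic learning on a compact state--input region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the main theorem of Shangguan, Yang, Li, Xiao and Guan, which states that the state and the critic weight error of their self-triggered safe learning controller are uniformly ultimately bounded. We keep their critic excitation condition and the standing bounds on which their design and proof rest: a compact operating set, a Lipschitz nominal policy, a bounded input and a bounded safety correction. First, we compare the critic weights with zero instead of with the ideal weights, so that one completed square bounds them by the running cost. A second completed square then bounds the state. The composite Lyapunov function, the expansion of the Bellman error and the analysis of jumps all disappear, as do two hypotheses, namely the block-matrix condition and the excitation of the identifier. The estimates are explicit and hold as long as the solution exists, and a radius condition keeps the state inside the operating set. A scalar example shows that the original hypotheses alone do not keep it there.
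\end{abstract}

\end{frontmatter}

\section{Introduction}
A controller that learns online must keep both the plant state and its own parameters bounded. In adaptive dynamic programming, a critic approximates the solution of a Hamilton--Jacobi--Bellman (HJB) equation, and the usual guarantee is that the state and the critic weight error are uniformly ultimately bounded (UUB) \cite{vl}. Proofs of this guarantee grow longer as safety constraints, model uncertainty and sampling are added to the loop.

Control barrier functions \cite{ames} were combined with the HJB equation through Lagrange multipliers in \cite{almubarak,bb}. Shangguan et al.\ \cite{source} join this idea to a robust control barrier function (RCBF), the identifier of \cite{mahmud}, the state-following critic of \cite{staf} and a self-triggered mechanism. Their main result, \cite[Theorem 4]{source}, is the UUB property of the whole loop. Its proof extends the composite Lyapunov method of \cite{staf,mahmud}. It adds four Lyapunov functions, expands the Bellman error about the ideal weights, absorbs cross terms in a block matrix $B$ that is assumed positive definite, and treats sampling instants as a separate case. One of its constants, $C_3$, contains a supremum of the weight error that is being bounded. The later work \cite{followup} concerns a different controller, and we know of no other proof of the theorem.

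The tools used below are classical. The inverse gain matrix is the standard Lyapunov weight for least squares with forgetting \cite{is}, and our bounds on it are essentially those of \cite{staf}. Sampling errors are treated as disturbances in \cite{tabuada}, and the completed square in the Hamiltonian is used for event-triggered optimal control in \cite{vam}. Closest in spirit is \cite{osinenko}, where a gradient critic is compared with its ideal weights separately from the plant, whose stability is assumed. Our observation is that the ideal weights are not needed. The Bellman error is affine in the critic weights, and its constant term is the running cost, which involves neither the value function nor the identifier.

The paper makes three contributions.
\begin{enumerate}
\item We prove \cite[Theorem 4]{source} from two scalar inequalities (Lemmas \ref{lem:state} and \ref{lem:critic}, and Theorem \ref{thm:main}). We use the critic excitation condition and the standing bounds of \cite{source}, which include a compact operating set and a bounded input and are collected in Assumption \ref{as:standing}. We use neither $B\succ0$, nor convergence of the identifier, nor a prior bound on the weight error.
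\item When the identifier is excited, the same two lemmas give an ultimate bound in terms of the Bellman residual and the drift of the ideal weights, which are the quantities used in \cite{source} (Theorem \ref{thm:residual}). This version needs compactness and the input bound only to make its constants finite.
\item We give a radius condition under which the state cannot leave the operating set. We also show that the state can diverge under the hypotheses listed in \cite[Theorem 4]{source}, so that theorem cannot be read as an unrestricted global statement.
\end{enumerate}

\textbf{Notations.} We write $\Vert\cdot\Vert$ for the Euclidean norm and its induced matrix norm, and $\Vert u\Vert_R^2=u^\top Ru$. Gradients are row vectors, $\mathcal{L}_\rho s=\nabla s\,\rho$, and $\mathbb{I}$ is the identity matrix. The class $\mathcal{K}_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. The closed ball of radius $r$ about the origin is $\mathcal{B}_r(0)$. Differential relations hold for almost every $t$.

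\section{Preliminaries and problem formulation}
We recall the closed loop of \cite{source}. The plant and the running cost are
\begin{equation}\label{plant}
\dot x=\omega(x)\theta+\rho(x)u,\qquad l(x,u)=x^\top Qx+\tfrac12\Vert u\Vert_R^2,
\end{equation}
where $x\in\mathcal{X}\subset\mathbb{R}^n$, $u\in\mathbb{R}^m$, $Q,R\succ0$, and $\theta\in\mathbb{R}^p$ is unknown.

\subsection{RCBF-constrained HJB equation}
For a $C^1$ safety function $s$ and constants $\gamma\in(0,1)$ and $\alpha_s,\varpi>0$, the RCBF constraint is
\[
\nu_d(x,\theta,u)=\mathcal{L}_\omega s(x)\theta+\mathcal{L}_\rho s(x)u+\gamma\alpha_ss(x)-\varpi\Vert\mathcal{L}_\omega s(x)\Vert^2\ge0.
\]
Let $V$ and $u^*$ be the optimal value function and the optimal policy under this constraint. Define the Hamiltonian and the nominal policy by
\[
H(x,u)=l(x,u)+\nabla V(x)\big(\omega(x)\theta+\rho(x)u\big),\qquad u_{\rm no}=-R^{-1}\rho^\top\nabla V^\top.
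\]
By complementary slackness, the constrained HJB equation reads
\begin{equation}\label{hjb}
H\big(x,u^*(x)\big)=0,\qquad x\in\mathcal{X}.
\end{equation}

\subsection{Self-triggered critic learning}
Near $x$, the function $V$ is approximated by $W_s(x)^\top\sigma(\cdot,\upsilon(x))$, with kernels $\sigma$, centers $\upsilon(x)$ and ideal weights $W_s(x)\in\mathbb{R}^L$. The symbol $\nabla\sigma$ denotes the derivative in the first argument. The critic weights are $\hat W$, their error is $\tilde W=W_s(x)-\hat W$, and $\hat\theta$ is an estimate of $\theta$. Until Section \ref{sec:residual}, $\hat\theta$ may be any locally bounded measurable signal.

The state is sampled at instants $0=t_0<t_1<\cdots$. For $t\in[t_j,t_{j+1})$, put $\breve x_j=x(t_j)$ and $e=x-\breve x_j$. The applied input is
\begin{equation}\label{control}
u=R^{-1}\big[\hat\lambda_j\mathcal{L}_\rho s(\breve x_j)^\top-\rho(\breve x_j)^\top\nabla\sigma(\breve x_j)^\top\hat W(t_j)\big],
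\end{equation}
where $\hat\lambda_j\ge0$ is the least multiplier for which $\nu_d(\breve x_j,\hat\theta(t_j),u)\ge0$.

The mechanism \cite[Eq.\ (34)]{source} keeps $\Vert e\Vert$ below both a stability threshold and a safety threshold. We need only the first, which is
\begin{equation}\label{trigger}
\Vert e\Vert\le c\Vert\breve x_j\Vert,\qquad c^2=\frac{\chi_1}{2d_v^2\Vert R\Vert+\chi_2}.
\end{equation}
Here $d_v>0$ is a Lipschitz constant of $u_{\rm no}$, $\mu,\pi\in(0,1)$ are design parameters, $\chi_1=(1-\mu)(1-\pi)\lambda_{\min}(Q)$ and $\chi_2=\chi_1/\pi$. The mechanism schedules the next sample so that
\begin{equation}\label{dwell}
t_{j+1}-t_j\le\frac{1}{l_1+l_2}\ln\Big(1+\frac{(l_1+l_2)\,c\Vert\breve x_j\Vert}{l_1\Vert\breve x_j\Vert+l_3}\Big)\le\frac{c}{l_1}\triangleq\overline T,
\end{equation}
where $l_1,l_2,l_3>0$ are constants. The second inequality is $\ln(1+y)\le y$.

The critic uses the current state $x_0(t)=x(t)$ and measurable replay states $x_1(t),\dots,x_N(t)\in\mathcal{X}$. With $\nabla\sigma_i$ the kernel derivative at $x_i$, set
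\[
\xi_i=\nabla\sigma_i\big(\omega(x_i)\hat\theta+\rho(x_i)u\big),\quad
\iota_i=\sqrt{1+\gamma_c\Vert\xi_i\Vert^2},\quad
\Lambda=\sum_{i=0}^Nk_i\frac{\xi_i\xi_i^\top}{\iota_i^2}.
\]
The gains $\gamma_c$, $k_0=k_{c1}$ and $k_i=k_{c2}/N$ for $i\ge1$ are positive, and we write $k=k_{c1}+k_{c2}$. The Bellman error at $x_i$ is $\xi_i^\top\hat W+l(x_i,u)$. The update laws are
\begin{equation}\label{critic}
\dot{\hat W}=-\Gamma\sum_{i=0}^Nk_i\frac{\xi_i}{\iota_i}\big(\xi_i^\top\hat W+l(x_i,u)\big),\qquad
\dot\Gamma=\beta\Gamma-\Gamma\Lambda\Gamma,
\end{equation}
with fixed $\beta>0$ and $\Gamma(0)\succ0$.

\subsection{Boundedness problem}
The constants in all assumptions are common to the solutions considered.

\begin{assumption}\label{as:standing}
(Standing bounds of \cite{source})
\begin{enumerate}
\item[(a)] The set $\mathcal{X}$ is compact. The maps $\omega,\rho,\upsilon,\nabla\sigma$ are continuous, $V$ and $W_s$ are $C^1$, and $\alpha_1(\Vert x\Vert)\le V(x)\le\alpha_2(\Vert x\Vert)$ on $\mathcal{X}$ for some $\alpha_1,\alpha_2\in\mathcal{K}_\infty$.
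\item[(b)] The nominal policy $u_{\rm no}$ is $d_v$-Lipschitz.
\item[(c)] The safety correction satisfies $\Vert\hat\lambda_jR^{-1}\mathcal{L}_\rho s(\breve x_j)^\top\Vert_R\le\overline\lambda$.
\item[(d)] The input satisfies $\Vert u\Vert\le u_{\max}$.
\end{enumerate}
\end{assumption}

\begin{remark}
The statement of \cite[Theorem 4]{source} does not repeat these conditions, but it depends on each of them. Item (a) underlies its suprema over $\mathcal{X}$ and its use of $V$ as a Lyapunov function. Item (b) is \cite[Assumption 1]{source}. Item (c) follows by adding the bound on the optimal correction in the constant $C_2$ to the bound on the correction error in the matrix $B$. Item (d) is part of the triggering mechanism, since the input bound enters both the safety threshold \cite[Eq.\ (32)]{source} and the constant $l_3$ \cite[Appendix A]{source}.
\end{remark}

\begin{assumption}\label{as:pe}
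(\cite[Assumption 3]{source}) There is $b>0$ with $\Lambda(t)\succeq b\mathbb{I}$ for all $t$.
\end{assumption}

The functions $s$, $\sigma$ and $W_s$ are given only on $\mathcal{X}$. A solution is therefore defined as long as $x$ stays in $\mathcal{X}$ and the sampling instants have not accumulated, and all estimates below hold on this whole interval. Theorem \ref{thm:main} addresses exit from $\mathcal{X}$. The exclusion of Zeno behavior is a separate claim of \cite[Section 4.3]{source}, which we neither use nor prove.

\begin{definition}
(cf.\ \cite{khalil}) The pair $(x,\tilde W)$ is UUB if there is a constant $r_*$ with the following property. For each bounded set of initial data, $(x,\tilde W)$ is uniformly bounded, and there is a time $T$ such that $\Vert(x(t),\tilde W(t))\Vert\le r_*$ for $t\ge T$.
\end{definition}

The claim of \cite[Theorem 4]{source} is that $(x,\tilde W)$ is UUB when Assumption \ref{as:pe} holds, the identifier is excited and $B\succ0$.

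\section{State estimate under the self-triggered mechanism}
In this section, we bound $\dot V$ in terms of the last sampled weight error. Let $\epsilon_u=R^{-1}\rho^\top(\nabla V^\top-\nabla\sigma^\top W_s)$ be the policy approximation error, and put
\[
q=\frac{1+\mu}{2}\lambda_{\min}(Q),\quad
g=\sup_{\mathcal{X}}\Vert R^{-1/2}\rho^\top\nabla\sigma^\top\Vert,\quad
h=\overline\lambda+\sup_{\mathcal{X}}\Vert\epsilon_u\Vert_R.
\]

\begin{lemma}\label{lem:state}
Under Assumption \ref{as:standing}(a)--(c), for $t\in[t_j,t_{j+1})$,
\[
\dot V\le-q\Vert x\Vert^2+\big(g\Vert\tilde W(t_j)\Vert+h\big)^2.
\]
\end{lemma}

\begin{proof}
The function $H(x,\cdot)$ is quadratic, with Hessian $R$ and minimizer $u_{\rm no}(x)$. Its minimum is at most $0$ by \eqref{hjb}. Hence $H(x,u)\le\frac12\Vert u-u_{\rm no}(x)\Vert_R^2$. Since $\dot V=H-l$, inserting $u_{\rm no}(\breve x_j)$ gives
\[
\dot V\le-\lambda_{\min}(Q)\Vert x\Vert^2+\Vert u-u_{\rm no}(\breve x_j)\Vert_R^2+d_v^2\Vert R\Vert\Vert e\Vert^2.
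\]
By \eqref{control}, $u-u_{\rm no}(\breve x_j)$ is the value at $t_j$ of $R^{-1}\rho^\top\nabla\sigma^\top\tilde W+\hat\lambda_jR^{-1}\mathcal{L}_\rho s^\top+\epsilon_u$. Its $R$-norm is thus at most $g\Vert\tilde W(t_j)\Vert+h$. Finally, \eqref{trigger} gives
\[
2d_v^2\Vert R\Vert\Vert e\Vert^2\le\chi_1\Vert\breve x_j\Vert^2-\chi_2\Vert e\Vert^2\le(1-\mu)\lambda_{\min}(Q)\Vert x\Vert^2,
\]
where the last two expressions differ by $(1-\mu)\lambda_{\min}(Q)\Vert\pi\breve x_j+e\Vert^2/\pi$.
\end{proof}

\section{Boundedness of safety-embedded critic learning}
In this section, we bound the critic on its own and then pass the result to Lemma \ref{lem:state}.

\subsection{Critic estimate}
Let $P=\Gamma^{-1}$, $\overline\Gamma=\max\{\Vert\Gamma(0)\Vert,\beta/b\}$ and $\overline P=\max\{\Vert P(0)\Vert,k/(\gamma_c\beta)\}$.

\begin{lemma}\label{lem:critic}
Under Assumption \ref{as:pe}, $\mathbb{I}/\overline\Gamma\preceq P\preceq\overline P\,\mathbb{I}$. Moreover, let $w(t)\in\mathbb{R}^L$ be any locally absolutely continuous signal, and put $z=\hat W-w$ and $U=z^\top Pz$. Then
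\begin{equation}\label{key}
\dot U\le-\beta U+\sum_{i=0}^Nk_i\big(\xi_i^\top w+l(x_i,u)\big)^2-2z^\top P\dot w.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{critic}, $\dot P=-\beta P+\Lambda$. Integrating this equation with $b\mathbb{I}\preceq\Lambda\preceq(k/\gamma_c)\mathbb{I}$ gives the bounds on $P$. Write $y_i=\xi_i^\top z$ and $\varepsilon_i=\xi_i^\top w+l(x_i,u)$, so that the $i$th Bellman error is $y_i+\varepsilon_i$. Then
\[
\dot U=-\beta U+\sum_{i=0}^Nk_i\Big[\frac{y_i^2}{\iota_i^2}-\frac{2y_i(y_i+\varepsilon_i)}{\iota_i}\Big]-2z^\top P\dot w.
\]
Since $\iota_i\ge1$, the bracket is at most $\big(\varepsilon_i^2-(y_i+\varepsilon_i)^2\big)/\iota_i\le\varepsilon_i^2$.
\end{proof}

\subsection{Stability analysis}
Let $\overline W=\max_{\mathcal{X}}\Vert W_s\Vert$, and let $\overline l$ be the maximum of $l(x,u)$ over $x\in\mathcal{X}$ and $\Vert u\Vert\le u_{\max}$. Define
\begin{equation}\label{envelope}
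E_\infty=\overline W+\overline l\sqrt{k\overline\Gamma/\beta},\qquad
E(t)=E_\infty+\sqrt{\overline\Gamma\Vert P(0)\Vert}\,\Vert\hat W(0)\Vert\,{\rm e}^{-\beta t/2},
\end{equation}
together with $\varphi(M)=(gM+h)/\sqrt q$ and $\psi=\alpha_1^{-1}\circ\alpha_2$.

\begin{thm}\label{thm:main}
Under Assumptions \ref{as:standing} and \ref{as:pe}, the pair $(x,\tilde W)$ of the closed loop \eqref{plant}, \eqref{control}--\eqref{critic} is UUB, whatever the estimate $\hat\theta$. More precisely, on the interval of existence:
\begin{enumerate}
\item[(i)] $\Vert\tilde W(t)\Vert\le E(t)$.
\item[(ii)] $\Vert x(t)\Vert\le r_0\triangleq\psi\big(\max\{\Vert x(0)\Vert,\varphi(E(0))\}\big)$. In particular, if $\mathcal{B}_{r_0}(0)$ lies in the interior of $\mathcal{X}$, the state never reaches the boundary of $\mathcal{X}$.
\item[(iii)] For each $r>\varphi(E_\infty)$ there is a time $T$, uniform over bounded sets of initial data, such that $\Vert x(t)\Vert\le\psi(r)$ for $t\ge T$.
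\end{enumerate}
\end{thm}

\begin{proof}
Take $w=0$ in \eqref{key}. Then $\dot U\le-\beta U+k\overline l^{\,2}$, so
\begin{equation}\label{weights}
\Vert\hat W(t)\Vert^2\le\overline\Gamma\,U(t)\le\overline\Gamma\big({\rm e}^{-\beta t}U(0)+k\overline l^{\,2}/\beta\big).
\end{equation}
Since $\Vert\tilde W\Vert\le\overline W+\Vert\hat W\Vert$, this proves (i).

Now suppose that $\Vert\tilde W(t_j)\Vert\le M$ for every sample in use from time $\tau$ on, and let $r>\varphi(M)$. Whenever $V(x)>\alpha_2(r)$, we have $\Vert x\Vert>r$, and Lemma \ref{lem:state} gives $\dot V\le-\kappa$ with $\kappa=q(r^2-\varphi(M)^2)>0$. As $V(x(t))$ does not jump at sampling instants,
\begin{equation}\label{descent}
V(x(t))\le\max\big\{\alpha_2(r),\,V(x(\tau))-\kappa(t-\tau)\big\},\qquad t\ge\tau.
\end{equation}
Taking $\tau=0$, $M=E(0)$ and $r\downarrow\varphi(M)$ gives $V(x(t))\le\alpha_1(r_0)$, which proves (ii). For (iii), choose $M>E_\infty$ with $\varphi(M)<r$, and then $\tau\ge\overline T$ with $E(\tau-\overline T)\le M$. By (i) and \eqref{dwell}, estimate \eqref{descent} applies. It gives $V(x(t))\le\alpha_2(r)$ for $t\ge T=\tau+\alpha_1(r_0)/\kappa$.
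\end{proof}

\begin{remark}\label{rem:input}
Because $\mathcal{X}$ is compact, the content of the claim about $x$ lies in the size of the bound (iii) and in the confinement (ii). The radius condition in (ii) is of the kind required by \cite[Theorem 4.18]{khalil}, which \cite{source} invokes, and imposed in \cite{staf}. The input bound can likewise be derived instead of assumed, provided that
\begin{equation}\label{inputcond}
(gE(0)+h)^2\le\lambda_{\min}(R)\,u_{\max}^2.
\end{equation}
Indeed, if $\Vert u\Vert\le u_{\max}$ on $[0,t_j)$, then \eqref{weights} holds at $t_j$. By \eqref{control}, $\Vert u\Vert_R\le gE(0)+h$ on $[t_j,t_{j+1})$, and induction on $j$ applies.
\end{remark}

\begin{remark}
If all replay states come from the current sampling interval, as specified in \cite{source}, the regressors merge as $t\downarrow t_j$, and Assumption \ref{as:pe} cannot hold for $L\ge2$. This is why we allow arbitrary replay states. Also, Assumption \ref{as:pe} serves only to bound $P$ from below. As in \cite{staf}, it can be replaced by $\int_t^{t+T_0}\Lambda\,{\rm d}\tau\succeq b\mathbb{I}$ for all $t$. Integrating $\dot P=-\beta P+\Lambda$ then gives the same results with $\overline\Gamma={\rm e}^{\beta T_0}\max\{\Vert\Gamma(0)\Vert,1/b\}$.
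\end{remark}

\subsection{Ultimate bound in terms of the Bellman residual}\label{sec:residual}
The proof of \cite[Theorem 4]{source} is now complete. The choice $w=W_s(x)$ recovers the further information contained in the original argument.

Let $\Omega$, $\varrho_f$, $\Omega_f$ and $\Psi_f$ be the integrals from $0$ to $t$ of $\omega(x)$, $\rho(x)u$, $\Omega^\top\Omega$ and $\Omega^\top(x-x(0)-\varrho_f)$, respectively. All four are frozen once $\Vert\Omega_f\Vert$ reaches a cap $\overline\Omega_f$. The identifier that \cite{source} takes from \cite{mahmud} is
\begin{equation}\label{identifier}
\dot{\hat\theta}=\Gamma_\theta\Omega_f^\top(\Psi_f-\Omega_f\hat\theta),\qquad\Gamma_\theta\succ0.
\end{equation}
In \cite{source} the last factor is printed as $x-x(0)-\varrho_f$. This has the wrong dimension unless $n=p$, so we follow \cite{mahmud}.

\begin{assumption}\label{as:fe}
(\cite[Assumption 2]{source}) There are $a,T_\theta>0$ with $\Omega_f^\top\Omega_f\succeq a\mathbb{I}$ for $t>T_\theta$.
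\end{assumption}

Put $\tilde\theta=\theta-\hat\theta$. The Bellman residual of the ideal weights is
\[
\Delta_i=W_s(x)^\top\nabla\sigma_i\big(\omega(x_i)\theta+\rho(x_i)u\big)+l(x_i,u).
\]
Under Assumption \ref{as:standing}, continuity and compactness provide constants such that
\begin{equation}\label{residuals}
|\Delta_i|\le\overline\Delta,\qquad\Vert\nabla W_s(x)\dot x\Vert\le\overline d,\qquad\Vert W_s(x)^\top\nabla\sigma_i\,\omega(x_i)\Vert\le\overline\omega.
\end{equation}
These three quantities enter $C_3$, $\varsigma$ and $B$, respectively, in \cite{source}. The residual is evaluated at the applied input, so it need not vanish even for an exact basis (cf.\ \cite{osinenko}).

\begin{thm}\label{thm:residual}
Let Assumptions \ref{as:standing}--\ref{as:fe} hold, with $\hat\theta$ given by \eqref{identifier}. Then $\tilde\theta$ decays exponentially. Moreover, statements (i)--(iii) of Theorem \ref{thm:main} hold with \eqref{envelope} replaced by
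\[
E_\infty^2=\frac{4\overline\Gamma}{\beta}\Big(k\overline\Delta^2+\frac{\overline P\,\overline d^{\,2}}{\beta}\Big),\quad
E(t)=E_\infty+C\big(\Vert\tilde W(0)\Vert+\Vert\tilde\theta(0)\Vert\big){\rm e}^{-\kappa_0t},
\]
where $C,\kappa_0>0$ do not depend on the solution. Compactness of $\mathcal{X}$ and Assumption \ref{as:standing}(d) may be omitted if $g,h<\infty$ and \eqref{residuals} holds along the solutions.
\end{thm}

\begin{proof}
Integrating \eqref{plant} gives $x-x(0)-\varrho_f=\Omega\theta$ until the integrals are frozen. Hence $\Psi_f=\Omega_f\theta$ at all times, and
\[
\frac{\rm d}{{\rm d}t}\big(\tilde\theta^\top\Gamma_\theta^{-1}\tilde\theta\big)=-2\Vert\Omega_f\tilde\theta\Vert^2.
\]
So $\tilde\theta^\top\Gamma_\theta^{-1}\tilde\theta$ never increases, and after $T_\theta$ it decays at rate at least $2a\lambda_{\min}(\Gamma_\theta)$.

Take $w=W_s(x)$ in \eqref{key}. Then $\xi_i^\top w+l(x_i,u)=\Delta_i-W_s^\top\nabla\sigma_i\,\omega(x_i)\tilde\theta$ and $2|z^\top P\dot w|\le\frac\beta2U+\frac2\beta\overline P\,\overline d^{\,2}$. Therefore
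\[
\dot U\le-\frac\beta2U+2k\overline\Delta^2+\frac2\beta\overline P\,\overline d^{\,2}+2k\overline\omega^2\Vert\tilde\theta\Vert^2.
\]
Integrating and using $\Vert\tilde W\Vert^2\le\overline\Gamma U$ gives (i), for any positive $\kappa_0$ below $\min\{\beta/4,a\lambda_{\min}(\Gamma_\theta)\}$. Statements (ii) and (iii) follow from (i) exactly as before. Compactness and the input bound were used only to obtain $g,h<\infty$ and \eqref{residuals}.
\end{proof}

\section{Analytical validation studies}
This section examines the radius condition on two scalar systems with $n=m=p=L=N=1$. In both, $\hat\theta(0)=\theta$, so that $\hat\theta\equiv\theta$ by \eqref{identifier}.

\subsection{Confinement to the operating set}
Let $\mathcal{X}=[-1,1]$, $\omega(x)=x$ and $\theta=-1$, and let $\rho\in(0,\frac12]$ be constant. Take $Q=R=u_{\max}=1$, $\sigma=x^2$ and the replay state $x_1=1$. Let $s=x+s_0$, with $s_0$ so large that the constraint is inactive for $|u|\le1$.

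Then $V=W_sx^2$, where $W_s\in(0,\frac12)$ solves $2W_s+2\rho^2W_s^2=1$. Thus $\psi$ is the identity, $g=2\rho$ and $h=0$. While $|u|\le1$ we have $|\xi_1|\ge1$, so we may take $b=k_{c2}/(1+\gamma_c)$, and $E(0)$ in \eqref{envelope} is bounded independently of $\rho$. Fix $\hat W(0)$ and $|x(0)|<1$. For small $\rho$, both \eqref{inputcond} and the radius condition hold. The state then stays in $\mathcal{X}$, and its ultimate bound is $O(\rho)$.

\subsection{Escape without the radius condition}
Let $\omega(x)=x/(1+x^2)$, $\theta=0$, $\rho=R=1$, $Q=\frac12$, $s=x+1$ and $\gamma\alpha_s=\varpi=1$. Then $\nu_d=u+x+1-\omega(x)^2$, so the unconstrained optimal policy $-x$ is feasible and $V=x^2/2$. With $\sigma=x^2/2$, the approximation is exact and $W_s=1$.

Start from any $x(0)>0$ and from $\hat W(0)=-1$. This is the destabilizing root of the Riccati equation $W^2=1$, which policy iteration classically avoids by a stabilizing initialization \cite{kleinman}. Take the replay state from the current sampling interval, and put $y=-\hat W$.

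Suppose that $\breve x_j>0$ and $y(t_j)\in[1,2]$. Then $\hat\lambda_j=0$ and $u=y(t_j)\breve x_j$. Since $c^2<\pi<1$ in \eqref{trigger}, the input $u$ and both states $x_i$ lie in $[\breve x_j,2\breve x_j]$ until the next sample. With $\xi_i=x_iu$, the law \eqref{critic} becomes
\[
\dot y=\Gamma\sum_{i=0}^1k_i\frac{\xi_i^2}{\iota_i}\Big[\frac12\Big(\frac{x_i}{u}+\frac{u}{x_i}\Big)-y\Big].
\]
The first term in the bracket lies in $[1,\frac54]$, so $y$ stays in $[1,2]$. By induction, $x/2\le u\le2x$ at all times, and hence
\[
x(t)\ge x(0)\,{\rm e}^{t/2}.
\]
This holds for every schedule that respects the thresholds. A small constant period $T_1$ is one such schedule, because $|e|\le2T_1\breve x_j$, while the safety threshold of \cite{source} is here at least $(1-\gamma)s(\breve x_j)$.

It remains to check the hypotheses listed in \cite[Theorem 4]{source}. Assumption \ref{as:pe} holds because $\xi_i\ge x(0)^2$. As $\Omega$ is positive and increasing, $\Omega_f$ reaches its cap, so Assumption \ref{as:fe} holds with any positive $a<\overline\Omega_f^2$. Since $|x\omega(x)|\le1$, the matrix of that theorem has the form
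\[
B=\begin{bmatrix}\mu/2&0&0\\0&\vartheta_c&\vartheta_{c\theta}\\0&\vartheta_{c\theta}&a\end{bmatrix},\qquad\vartheta_c\ge\frac b2,\quad|\vartheta_{c\theta}|\le\frac{k}{2\sqrt{\gamma_c}}.
\]
The trajectory does not depend on the cap, so $B$ is uniformly positive definite when the cap is large. Nevertheless, the state leaves every interval $\mathcal{X}=[-r,r]$ containing $x(0)$, although Assumption \ref{as:standing} holds there with $u_{\max}=2r$. Some restriction such as the radius condition is therefore needed for confinement.

\section{Conclusion and future work}
Under the standing bounds of \cite{source} and excitation of the critic, ultimate boundedness of self-triggered safety-embedded critic learning follows from two completed squares. The running cost bounds the critic, and the critic bounds the state. No block-matrix condition is needed, and the identifier matters only for the residual form of the bound. It remains to find conditions that keep the state in the operating set for large initial weight errors, and to bound the safety correction near points where $\mathcal{L}_\rho s$ vanishes.

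\end{document}
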